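# How Much of a Spectrum Can N Velocity Evaluations Recover? The Minimax Spectral Ceiling of Flow Matching in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

On Gaussian data with spectrum $P(k)\propto|k|^{-\beta}$, uniform Euler sampling resolves frequencies only up to a ceiling proportional to $N^{2/\beta}$. Better samplers raise this Gaussian ceiling exponentially. We show that in the worst case over high-dimensional non-Gaussian targets, **no sampler improves the exponent $2/\beta$**.

We consider centered targets with covariance between $I/\kappa$ and $I$, and arbitrary adaptive samplers making $N$ velocity queries. Targets and outputs obey a fourth-moment bound, and the velocity is accurate everywhere to $H$ bits. When $H$ is large enough and the dimension exceeds a polynomial in $N$, $H$ and $\ln\kappa$, we determine the minimax relative covariance error in closed form, up to any fixed additive tolerance. For large $\kappa$, an error of 10% takes about $0.24\sqrt\kappa$ evaluations.

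For linear solvers with bounded coefficients, of any order and on any schedule, the lower bound also holds with exact velocities. There it applies to a radially averaged frequency bin of high-resolution images whose spectrum is arbitrarily close to a power law.

## 1 Introduction

Flow matching (Lipman et al., 2023) generates a sample through repeated evaluations of a velocity field. Anonymous (2027) measures what a small budget costs at each frequency. For Gaussian targets, that paper derives the ceiling $k_c\propto N^{2/\beta}$ for uniform Euler steps and conjectures $N^{2p/\beta}$ for solvers of order $p$. *How far can the best sampler raise the ceiling?*

For Gaussians the answer is known. A velocity query applies a resolvent of the covariance, and $O(\ln\kappa)$ resolvents cover a dynamic range $\kappa$ at fixed per-mode accuracy (Liu, 2026; Becker et al., 2026). For general targets, existing query lower bounds concern the whole distribution (Xun & Price, 2026; Kou & Wang, 2026). They leave open the cost of the much weaker goal of matching the spectrum.

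**Key insight.** Near pure noise, the velocity of every centered target supplies a product with its covariance. A suitable target supplies essentially nothing more. We place a Gaussian signal behind $N+1$ random codebooks, each visible only in its own window of noise levels. A decoy of small mass dominates low-noise queries until every window has been visited, and $N$ queries cannot visit them all.

**Summary of findings.**

1. **The minimax error is explicit.** In the high-dimensional, finite-precision model of §2, it is the best relative error in approximating $\lambda$ by a nonnegative polynomial of degree $2N$ (Theorem 1). This gives the $N^{2/\beta}$ law with its sharp constant.
2. **Every sampler can be forced to act as a polynomial filter.** This holds sample by sample, with high probability, on a smooth Gaussian mixture with an $H$-bit oracle (Theorem 2).
3. **Solver order and schedule do not change the worst-case exponent.** For bounded linear solvers this remains true with exact velocities on nearly power-law images (Theorem 3).

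## 2 Background

Throughout, $N\ge1$, $\kappa\ge4$ and $0<\delta\le1/10$. The letter $C$ denotes a sufficiently large universal constant, which may differ between statements.

### 2.1 Flow Matching

For independent $X\sim\mu$ and $Z\sim\mathcal N(0,I_d)$, the velocity is
$$v(x,t)=\mathbb E[X-Z\mid(1-t)Z+tX=x],\qquad v(x,1)=x.$$
An **$H$-bit oracle** is a fixed measurable function $\hat v$ satisfying
$$\|\hat v(x,t)-v(x,t)\|\le2^{-H}(1+\|x\|)\qquad\text{for all }x\in\mathbb R^d,\ t\in[0,1].$$
An **$N$-query sampler** evaluates $\hat v$ at no more than $N$ adaptively chosen pairs $(x,t)$ and returns $Y\in\mathbb R^d$. It knows $N,\kappa,d,H$. Its randomness and computation are unrestricted.

### 2.2 Spectral Error

Let $\mathcal P(d,\kappa)$ contain the centered laws with covariance $I/\kappa\preceq\Sigma\preceq I$ and $\mathbb E\|X\|^4\le81d^2$. A power law spanning a frequency ratio $K$ corresponds to $\kappa=K^\beta$. Define
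$$\mathcal E=\inf_{\text{samplers}}\ \sup_{\mu\in\mathcal P(d,\kappa),\ \hat v}\ \big\|\Sigma^{-1/2}\,\mathbb E[YY^\top]\,\Sigma^{-1/2}-I\big\|_{\rm op}.$$
The infimum is over $N$-query samplers that satisfy $\mathbb E\|Y\|^4\le81d^2$ on every instance. This condition prevents very rare, very large outputs from supplying the missing power.

### 2.3 Linear Solvers

A **linear solver** fixes times $t_l$ and scalars $A_{il},A'_{il}$, draws independent standard Gaussians $z_l$, and computes
$$x_i=\sum_{l\le N+1}A'_{il}z_l+\sum_{l<i}A_{il}\,v(x_l,t_l),\qquad Y=x_{N+1}.$$
This covers explicit Runge–Kutta, multistep and exponential integrators on any fixed schedule, with or without injected noise.

## 3 The Minimax Spectral Ceiling

### 3.1 Nonnegative Polynomial Filters

Let $\mathcal Q_N$ be the convex cone of polynomials of degree at most $2N$ that are nonnegative on all of $\mathbb R$. Define $0<y_0<y_*$ by
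$$\cosh y_0=\frac{\kappa+1}{\kappa-1},\qquad\cosh y_*=\cosh y_0+\frac{\sinh y_0}{2N-1},$$
and set
$$\Phi(y)=(2N-1)y+\ln\frac{\sinh((y+y_0)/2)}{\sinh((y-y_0)/2)},\qquad\varepsilon_N(\kappa)=\operatorname{sech}\Phi(y_*).\tag{1}$$

**Lemma 1 (Extremal Filter).** *Some $p_*\in\mathcal Q_N$ satisfies $|p_*(\lambda)/\lambda-1|\le\varepsilon_N(\kappa)$ on $[1/\kappa,1]$. Conversely, there are nodes $1/\kappa=\lambda_0<\dots<\lambda_{2N}=1$ such that every $p\in\mathcal Q_N$ satisfies*
$$\max_i|p(\lambda_i)/\lambda_i-1|\ge\varepsilon_N(\kappa).$$

The proof is in Appendix A. From now on, $\lambda_i$ denotes these nodes.

### 3.2 The Optimal Error

**Theorem 1 (Minimax Spectral Ceiling).** *Suppose $H\ge C(N+\ln(d\kappa/\delta))$. Then*
$$\mathcal E\le\varepsilon_N(\kappa)+\delta.$$
*If also $d\ge CN^5H\delta^{-3}\ln\kappa$, then*
$$\mathcal E\ge\varepsilon_N(\kappa)-3\delta.$$

The proof (Appendix C) obtains the upper bound by running Horner's rule with queries near $t=0$. The lower bound follows from the construction in §4.

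**Interpretation.** Let $\kappa\to\infty$ with $N/\sqrt\kappa\to\alpha>0$. Then $y_0\sim2/\sqrt\kappa$ and $(y_*/y_0)^2\to1+1/(2\alpha)$, so
$$\varepsilon_N(\kappa)\longrightarrow\operatorname{sech}\!\Big(2\sqrt{2\alpha(1+2\alpha)}+2\operatorname{arsinh}\sqrt{2\alpha}\Big).\tag{2}$$
The right side decreases strictly from 1 to 0. Write $\alpha(\varepsilon)$ for its inverse. By Lemma 1, $\varepsilon_N(\kappa)$ is nondecreasing in $\kappa$. Hence the largest frequency ratio $K$ with $\varepsilon_N(K^\beta)\le\varepsilon$ is
$$\boxed{K_c(N)\sim\big(N/\alpha(\varepsilon)\big)^{2/\beta}.}$$

Table 1: Asymptotic minimax cost, from Eq. (2).

| Tolerance $\varepsilon$ | Evaluations | Ceiling $K_c$ at $\beta=2$ |
|---|---|---|
| $1-1/e$ | $0.033\sqrt\kappa$ | $31N$ |
| $0.1$ | $0.24\sqrt\kappa$ | $4.1N$ |
| $0.01$ | $0.63\sqrt\kappa$ | $1.6N$ |

## 4 Targets That Enforce the Ceiling

### 4.1 Arbitrary Samplers

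**Theorem 2 (Forced Polynomial Filtering).** *Let $H\ge N$. Take integers $n_0,\dots,n_{2N}\ge CH/\delta^2$ with sum $n$, and an integer $b\ge CN^3n\delta^{-1}\ln\kappa$. Put $d=n+(N+1)b$. For every $N$-query sampler there are a finite Gaussian mixture $\mu\in\mathcal P(d,\kappa)$, an $H$-bit oracle, and mutually orthogonal projectors $\Pi_i$ of rank $n_i$ with the following properties.*

1. *We have $\Sigma\Pi_i=\lambda_i\Pi_i$. The remaining eigenvalues of $\Sigma$ lie in $[(1-\delta)/2,(1+\delta)/2]$.*
2. *With probability at least $1-2^{-H}$, there exists $p\in\mathcal Q_N$ such that*
$$(1-\delta)\,p(\lambda_i)\le\|\Pi_iY\|^2/n_i\le(1+\delta)\,p(\lambda_i)\qquad\text{for all }i.\tag{3}$$

This theorem needs no moment condition on $Y$. The proof (Appendix B) confines the sampler to high-noise resolvents, whose denominators are almost constant.

### 4.2 Images with Exact Velocities

Use the real Fourier basis of a square image. Radial bin $k$ consists of the modes whose frequency has norm in $[k-\frac12,k+\frac12)$. Let $R(k,N)$ be the expected generated power in that bin divided by the target power.

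**Theorem 3 (Ceiling for Linear Solvers).** *Fix $N,\delta$, constants $A,\beta>0$, and $K$ with $K^\beta\ge4$. Let $k_0$ be sufficiently large in terms of these, and let the image side exceed $4Kk_0$. For every linear solver with coefficients bounded by $A$ in absolute value, there is a centered Gaussian mixture on images such that:*

1. *Its covariance is diagonal in the Fourier basis. Every variance in bin $k\ge1$ is within a factor $1\pm3\delta$ of $(k/k_0)^{-\beta}$.*
2. *With the exact velocity, some bin $k\in[k_0,Kk_0]$ has*
$$|R(k,N)-1|\ge\varepsilon_N(K^\beta)-4\delta.$$

The proof is in Appendix D. In particular, for $p>1$ no ceiling of order $k_0N^{2p/\beta}$ holds uniformly over such targets and resolutions.

## 5 Practical Guidelines and Scope

1. **Do not set a step budget from the spectrum alone.** Two targets with almost the same covariance can need $O(\ln\kappa)$ and $\Omega(\sqrt\kappa)$ evaluations to reproduce it.
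2. **Do not treat a correct spectrum as a certificate.** The sampler attaining Theorem 1 returns nearly Gaussian noise for every target.
3. **Read the lower bounds as worst-case statements.** The hard mixtures have very many components. The bounds concern the worst bin, and we make no claim about error averaged over all bins or about natural images.

## 6 Related Work

**Gaussian samplers.** Anonymous (2027) introduced the spectral ceiling. Liu (2026) showed that smoothed scores reduce the Gaussian cost from $\sqrt\kappa$ to $\ln\kappa$. Becker et al. (2026) proved the optimal Gaussian rate among oblivious span methods. Theorem 1 shows that $\sqrt\kappa$ returns for general targets, even when only the covariance is required.

**Diffusion lower bounds.** Xun & Price (2026) proved an $\tilde\Omega(\sqrt d)$ query bound using the transition between dense and sparse random codebooks. Kou & Wang (2026) used blocks with separated codebook rates to bound parallel rounds. We borrow both ideas. Wang & Zhang (2026), who also use components of small mass, and arXiv:2612.31494 determine the dependence on score accuracy.

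These results use distributional distances and score errors controlled on average. They do not yield our bound, since the covariance of a near-isotropic codebook mixture can be matched without a query. Our additional ingredient is a decoy, built into the target, through which the codebooks hide a separate ill-conditioned block from a uniformly accurate oracle.

**Krylov methods.** Chewi et al. (2023) and Zhou & Suzuki (2026) prove $\sqrt\kappa$ lower bounds for unsmoothed gradient queries. Step 4 of Appendix B adapts the random-rotation reduction to Krylov methods used by Chewi et al. Fox & Parker (2017) showed that Chebyshev iterations with injected noise converge in covariance at the square of their rate for the mean. The same effect explains the degree $2N$ here.

**Classical tools.** Lemma 1 uses the Chebyshev–Markov rational functions. Identity (6) is the Gaussian case of the calculation behind the information radius of Sibson (1969). The moment bound following it is of the type due to von Bahr & Esseen (1965).

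## 7 Conclusion

The exponent $2/\beta$, first found for one solver on Gaussian data, is the minimax exponent over high-dimensional targets in our finite-precision model. Eq. (1) gives the full error curve. Two questions remain open: the smallest dimension at which this curve is reached, and whether the lower bound holds for arbitrary nonlinear samplers given infinitely precise answers.

## A Proof of Lemma 1

Write $\varepsilon=\varepsilon_N(\kappa)$ and $z_0=e^{y_0}$. Define $z$, $\psi$ and $T$ by
$$\frac{\kappa+1-2\kappa\lambda}{\kappa-1}=\frac{z+z^{-1}}2,\qquad\psi(z)=z^{2N-1}\frac{z_0z-1}{z-z_0},\qquad T=\frac{\psi+\psi^{-1}}2.$$
Since $\psi(1/z)=1/\psi(z)$, the function $T$ is rational in $\lambda$. Its only poles are a simple one at $0$ and one of order $2N-1$ at infinity. Thus
$$p_*(\lambda)=\lambda\,(1-\varepsilon T(\lambda))$$
is a polynomial of degree $2N$.

**Accuracy.** The interval $[1/\kappa,1]$ corresponds to the upper unit semicircle. The function $\psi$ is a Blaschke product of degree $2N$ with real coefficients and $\psi(1)=-1$. Its argument therefore increases by $2N\pi$ along that arc. So $|T|\le1$ on the interval, and $T(\lambda_i)=(-1)^{i+1}$ at points $1/\kappa=\lambda_0<\dots<\lambda_{2N}=1$. This gives the error bound and shows that $p_*>0$ on the interval.

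**Nonnegativity.** If $0<\lambda<1/\kappa$ or $\lambda>1$, take $1<z<z_0$ or $z<-1$, respectively. Then $\psi<0$, so $p_*>0$. If $\lambda<0$, take $z=e^y$ with $y>y_0$. Then $T=\cosh\Phi(y)$, with $\Phi>0$ and
$$\Phi'(y)=2N-1-\frac{\sinh y_0}{\cosh y-\cosh y_0}.$$
The minimum is at $y_*$, so $\varepsilon T\ge1$ on the negative axis, with equality at some $\lambda_*<0$. Hence $p_*\in\mathcal Q_N$ and $p_*(\lambda_*)=0$.

**Optimality.** Suppose $p\in\mathcal Q_N$ has relative error below $\varepsilon$ at every node. Then $p_*-p$ alternates strictly in sign at the nodes, which gives $2N$ roots in $(\lambda_0,\lambda_{2N})$. It is positive at $\lambda_0$ and nonpositive at $\lambda_*$, which gives another root. A nonzero polynomial of degree at most $2N$ cannot have these roots. ∎

## B Proof of Theorem 2

### B.1 Setup

Set
$$m=N+1,\qquad a=\frac1{8m},\qquad h=\frac\delta{64m^2},\qquad\eta=\frac1{2m\kappa},$$
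$$G=\frac{abh}{16},\qquad\Gamma=(2\kappa)^{n/2},\qquad\zeta=\frac{2^{-H}\eta}{15m\kappa\sqrt d\,\Gamma}.$$
We have $n\ge\max(H,m,1/\delta)$ and $b=2^{13}m^3G/\delta$. So $\ln(b/\delta^2)$ and $\ln(1/\zeta)$ are at most $\ln G+O(n\ln\kappa)$. The hypothesis on $b$ gives $G\ge2^{-16}Cn\ln\kappa$. For large $C$, therefore,
$$e^G\ge36b/\delta^2,\qquad4me^{-b/4}\le2^{-H-3},\qquad32mN\zeta^{-2}e^{-G}\le2^{-H-3}.\tag{4}$$

We use the following bound (Davidson & Szarek, 2001, Theorem II.13).

**(DS)** *For $M\ge l$, all singular values of an $M\times l$ standard Gaussian matrix lie within $\sqrt l+u$ of $\sqrt M$, except with probability at most $2e^{-u^2/2}$.*

**Codebooks and decoy.** For $j=1,\dots,m$, draw $M_j=\lceil(1+jh)^{b/2}\rceil$ independent words $c\sim\mathcal N(0,I_b/4)$. Let $\mu_j$ be the uniform mixture of the $2M_j$ laws $\mathcal N(\pm c,I_b/4)$. Put
$$\gamma_u=\mathcal N\big(0,\tfrac{2+u}4I_b\big),\qquad\nu=\tfrac12(\gamma_a+\gamma_{-a}).$$

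Call codebook $j$ *regular* if its words have norm at most $\sqrt b$ and $\|\frac4{M_j}\sum cc^\top-I\|_{\rm op}\le\delta$. By Gaussian concentration, a word is too long with probability at most $e^{-b/2}$. Also $e^G\le M_j\le2e^{b/4}$. A union bound, (4), and (DS) with $u=\sqrt b$ show that all codebooks are regular except with probability $4me^{-b/4}\le2^{-H-3}$.

**Signal.** Put $\theta=1-(1-\eta)^m\le1/(2\kappa)$ and
$$\lambda_i'=\frac{\lambda_i-\theta}{1-\theta}\in\Big[\frac1{2\kappa},1\Big].$$
Let $\Lambda$ be diagonal, with $\lambda_i'$ repeated $n_i$ times. Let $S=U\Lambda U^\top$ for an independent Haar orthogonal matrix $U$, and let $\Pi_i$ be the spectral projectors of $S$.

**Target.** A sample consists of $m$ blocks in $\mathbb R^b$ and a signal block in $\mathbb R^n$. Turn on each of $m$ switches independently with probability $\eta$. Given the switches, draw the blocks independently:

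- Block $j$ has law $\mu_j$ if switch $j$ is off, and $\nu$ if it is on.
- The signal has law $\mathcal N(0,S)$ if all switches are off, and $\mathcal N(0,I)$ otherwise.

All these laws are symmetric, so the target is centered and its covariance is block diagonal. The signal covariance is $(1-\theta)S+\theta I=\sum_i\lambda_i\Pi_i$. For regular codebooks, each other block has covariance within $\delta/4$ of $I/2$.

In that case every Gaussian component also has mean of norm at most $\sqrt d$ and covariance at most $I$. This gives $\mathbb E\|X\|^4\le81d^2$. So $\mu\in\mathcal P(d,\kappa)$, and property 1 holds.

**Densities and fluxes.** For a positive mixture $\rho$ of Gaussians, let $f_\rho(x,t)$ be the density of its interpolant. Let $J_\rho=f_\rho v_\rho$ be its flux. Both are linear in $\rho$. A component $\mathcal N(c,V)$ has velocity
$$F^{-1}\big[(tV-(1-t)I)x+(1-t)c\big],\qquad F=(1-t)^2I+t^2V,\tag{5}$$
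and $\|F^{-1}\|\le1+1/\lambda_{\min}(V)$. For regular codebooks, all component velocities, and hence their averages, are bounded by
$$B=B(x)=5\kappa(\|x\|+\sqrt d).$$

### B.2 Step 1: Each Codebook Is Visible in One Window

Put $F_0=(1-t)^2+t^2/4\ge1/5$ and $s=t^2/(4F_0)$. *Window $j$* is the set of times with $|s-jh|<h/2$. The windows are disjoint. Outside window $j$, define the surrogate
$$\tilde\mu_j=\begin{cases}\gamma_0,&s\le(j-\frac12)h,\\ \text{the zero measure},&s\ge(j+\frac12)h.\end{cases}$$
Call block $j$ *hidden* at $(x,t)$ if $t$ is outside window $j$ and, at the block coordinate $x_j$,
$$\big\|\big(f_{\mu_j}-f_{\tilde\mu_j},\ (J_{\mu_j}-J_{\tilde\mu_j})/B\big)\big\|\le\zeta f_\nu.$$

**Lemma 2.** *Fix any $x$ and any $t$ outside window $j$. The probability that codebook $j$ is regular and block $j$ is not hidden is at most $32\zeta^{-2}e^{-G}$.*

*Proof.* Let $f_c$ and $v_c$ belong to $\mathcal N(c,I/4)$. Take $u=\pm a$ and $r=1+u$. Gaussian integration gives
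$$\mathbb E_cf_c^{\,r}=(2\pi F_0)^{-rb/2}(1+rs)^{-b/2}\exp\Big(-\frac{r\|x_j\|^2}{2F_0(1+rs)}\Big).$$
The density $f_{\gamma_u}$ is that of $\mathcal N(0,F_0(1+rs)I)$. The exponentials therefore cancel in the ratio, and for every $x$,
$$\mathbb E_c\,(f_c/f_{\gamma_u})^{1+u}=\big(1+(1+u)s\big)^{ub/2}.\tag{6}$$

*Low noise.* Suppose $s\ge(j+\frac12)h$. Then $(1-a)s\ge jh+h/4$, so
$$\ln(1+(1-a)s)-\ln(1+jh)\ge h/8.$$
Subadditivity of $y\mapsto y^{1-a}$ and (6) give
$$\mathbb E\,(f_{\mu_j}/f_{\gamma_{-a}})^{1-a}\le(2M_j)^a\big(1+(1-a)s\big)^{-ab/2}\le4^ae^{-G}.$$
Regularity gives $\|J_{\mu_j}\|\le Bf_{\mu_j}$. A regular block that is not hidden thus has $f_{\mu_j}/f_{\gamma_{-a}}>\zeta/4$. By Markov's inequality, this has probability at most $4\zeta^{-1}e^{-G}$.

*High noise.* Suppose $s\le(j-\frac12)h$, and take $r=1+a$. Then $rs\le jh-h/4$, so $M_j^{-a}(1+rs)^{ab/2}\le e^{-G}$. Define
$$W(c)=\frac{f_c}{f_{\gamma_a}}\,(1,\ v_c/B).$$
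Tilting the law of $c$ by $f_c^{\,r}$ gives a Gaussian with covariance at most $I/4$. Its mean is $rt\,x_j/(4F_0+rt^2)$, of norm at most $2\|x_j\|$. By (5), $\|v_c\|\le5(\|x_j\|+\|c\|)$, so the tilted second moment of $v_c$ is at most $B^2$. With (6), this yields
$$\mathbb E\|W\|^r\le2(1+rs)^{ab/2}.$$

For i.i.d. Euclidean vectors $W_i$, independent random signs $\epsilon_i$, and $1\le r\le2$, symmetrization and Jensen's inequality give
$$\mathbb E\Big\|\sum_i(W_i-\mathbb EW_i)\Big\|^r\le2^r\,\mathbb E\Big\|\sum_i\epsilon_iW_i\Big\|^r\le2^r\,\mathbb E\Big(\sum_i\|W_i\|^2\Big)^{r/2}\le2^r\sum_i\mathbb E\|W_i\|^r.$$
Apply this to the $M_j$ vectors $(W(c)+W(-c))/2$. Their average and its mean are
$$\bar W=\frac{(f_{\mu_j},\,J_{\mu_j}/B)}{f_{\gamma_a}},\qquad\mathbb E\bar W=\frac{(f_{\gamma_0},\,J_{\gamma_0}/B)}{f_{\gamma_a}}.$$
We obtain $\mathbb E\|\bar W-\mathbb E\bar W\|^r\le8e^{-G}$. A block that is not hidden has $\|\bar W-\mathbb E\bar W\|>\zeta/2$. Markov's inequality finishes the proof. ∎

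### B.3 Step 2: The Oracle

At $(x,t)$, replace $\mu_j$ by $\tilde\mu_j$ in every hidden block. Define $\hat v(x,t)$ as the flux divided by the density of the resulting positive measure. The term with all switches on is unchanged, so this density is positive.

Assume the codebooks are regular. Since $I/(2\kappa)\preceq S\preceq I$, comparing determinants and exponents gives
$$f_{\mathcal N(0,S)}\le\Gamma f_{\mathcal N(0,I)}\qquad\text{at every point and time}.$$

Make the replacements one at a time. Let $(f,J)$ and $(f',J')$ be the totals before and after replacing block $j$. Only terms with switch $j$ off change. Pair each with the term obtained by turning that switch on.

Because the block is hidden, the density of each off term changes by at most $\zeta\Gamma/\eta$ times the density of its partner. Its flux changes by at most $B$ times that bound in block $j$, and by at most as much again in the other coordinates. The partners' densities sum to at most $f$. Therefore
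$$|f'-f|\le\frac{\zeta\Gamma}\eta f,\qquad\|J'-J\|\le\frac{2\zeta\Gamma B}\eta f.$$
Using $\|J'\|\le Bf'$, we get
$$\Big\|\frac{J'}{f'}-\frac Jf\Big\|\le\frac{\|J'-J\|+B|f'-f|}f\le\frac{3\zeta\Gamma B}\eta.$$
There are at most $m$ replacements. By the choice of $\zeta$, the total error is at most $2^{-H}(1+\|x\|)$. So $\hat v$ is an $H$-bit oracle.

### B.4 Step 3: Only High-Noise Resolvents Are Available

Call block $j$ *opened* once some query time, including the current one, has fallen in window $j$. Define an *ideal run*, which uses the surrogate in every unopened block and the rule of Step 2 in every opened block.

Fix $j$. Until block $j$ is opened, the ideal queries agree with those of a run that always replaces that block, using $\gamma_0$ inside its window. The queries of this second run are independent of codebook $j$, so Lemma 2 applies to them.

Take a union bound over blocks and queries. By (4), the probability that the codebooks are regular and the real and ideal runs differ is at most $2^{-H-3}$.

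Since $m>N$, some block $j$ is unopened at every ideal query. There are two cases.

- If $s\ge(j+\frac12)h$, its surrogate is zero. The term with all switches off vanishes, and the answer does not involve $U$.
- Otherwise $s<mh$, so $\sigma:=t^2/(1-t)^2=4s/(1-s)\le8mh$. Let $w$ be the signal part of the query. The vector $(I+\sigma S)^{-1}w$ and the fixed eigenvalues of $S$ determine the density and velocity of $\mathcal N(0,S)$ at $w$.

Condition on the codebooks and the sampler's randomness. The ideal run is then a deterministic algorithm that accesses $U$ only through $N$ adaptive queries
$$(I+\sigma_lS)^{-1}w_l,\qquad0\le\sigma_l\le8mh.$$
We set $\sigma_l=0$ for queries that are not needed.

### B.5 Step 4: The Output Is a Polynomial Filter

Reveal $U$ gradually, maintaining a subspace $\mathcal V$ on which $U^\top$ is known. Given what has been revealed, $U^\top$ is a uniformly random isometry from $\mathcal V^\perp$ onto $(U^\top\mathcal V)^\perp$. By invariance of Haar measure, this remains true after revealing the image or preimage of any vector determined by the past.

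Process query $l$ in two moves.

1. Reveal $U^\top w_l$ and add $w_l$ to $\mathcal V$. If $w_l$ was outside $\mathcal V$, the new direction is uniform in $(U^\top\mathcal V)^\perp$. Generate it as the normalized projection of a fresh $g_l\sim\mathcal N(0,I_n)$. Draw $g_l$ even if it is not needed.
2. Compute $(I+\sigma_l\Lambda)^{-1}U^\top w_l$ and reveal its image under $U$. This image is the answer. Add it to $\mathcal V$.

Put $q_l(\lambda)=\prod_{i\le l}(1+\sigma_i\lambda)$. By induction, after query $l$ every vector in $U^\top\mathcal V$ has the form
$$q_l(\Lambda)^{-1}\sum_{i\le l}\phi_i(\Lambda)g_i,\qquad\phi_i\text{ real},\quad\deg\phi_i\le l.$$
Indeed, the first move adds a combination of old vectors and $g_l$. The second divides by $1+\sigma_l\lambda$, and passing to the common denominator raises degrees by at most one.

Apply the first move once more, to the signal part $Y_{\rm sig}$ of the output. This gives
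$$U^\top Y_{\rm sig}=q_N(\Lambda)^{-1}\sum_{l\le N+1}\phi_l(\Lambda)g_l,\qquad\deg\phi_l\le N.\tag{7}$$
The polynomials may depend on the $g_l$ in any way.

The coordinates of $g_1,\dots,g_{N+1}$ in eigenspace $i$ of $\Lambda$ form an $n_i\times(N+1)$ standard Gaussian matrix. Apply (DS) with $u=\delta\sqrt{n_i}/16$. Since $n_i\ge CH/\delta^2$ and $H\ge N$, the singular values lie in $(1\pm\delta/8)\sqrt{n_i}$ for every $i$, except with probability $2^{-H-3}$.

This event controls all coefficient choices in (7) simultaneously. Also $1\le q_N^2\le e^{16Nmh}\le e^{\delta/4}$ on $[0,1]$. Hence (3) holds with
$$p(\lambda)=\sum_l\phi_l\Big(\frac{\lambda-\theta}{1-\theta}\Big)^2\in\mathcal Q_N.$$

The three failure probabilities sum to less than $2^{-H-1}$. Conditioned on regular codebooks, the real run therefore fails (3) with probability at most $2^{-H}$. Some fixed choice of regular codebooks and $U$ attains this bound. ∎

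## C Proof of Theorem 1

### C.1 Lower Bound

**Lemma 3.** *In Theorem 2, put $R_i=\mathbb E\|\Pi_iY\|^2/(n_i\lambda_i)$. If $\mathbb E\|Y\|^4\le2^H(\delta/\kappa)^2$, then*
$$\max_i|R_i-1|\ge\varepsilon_N(\kappa)-3\delta.$$

*Proof.* Let $\varepsilon$ be the maximum. We may assume $\varepsilon\le1$. By Cauchy–Schwarz, the event on which (3) fails contributes at most $\delta/\kappa$ to $\mathbb E\|Y\|^2$. It therefore contributes at most $\delta$ to each $R_i$.

The vectors $(\|\Pi_iY\|^2/n_i)_i$ allowed by (3) form a convex cone. Replace this random vector by zero on the failure event. Its mean lies in the cone, so some $p\in\mathcal Q_N$ satisfies
$$\frac{1-\varepsilon-\delta}{1+\delta}\le\frac{p(\lambda_i)}{\lambda_i}\le\frac{1+\varepsilon}{1-\delta}\qquad\text{for all }i.$$
Its relative error at the nodes is at most $\varepsilon+3\delta$. Now apply Lemma 1. ∎

With the smallest allowed $n_i$ and $b$, Theorem 2 uses dimension $O(N^5H\delta^{-3}\ln\kappa)$. Fill any remaining coordinates with independent $\mathcal N(0,1/2)$ variables and give their exact velocities. A sampler for the padded problem induces one for the smaller problem, and the padded target lies in $\mathcal P(d,\kappa)$.

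The assumption on $H$ gives $81d^2\le2^H(\delta/\kappa)^2$, so Lemma 3 applies. The spectral error is at least $\max_i|R_i-1|$.

### C.2 Upper Bound

**One query multiplies by $\Sigma$.** Set $\omega=2^{-H/2}$ and $t=\omega/(1+\omega)$. For a unit vector $u$, Bayes' rule gives
$$v((1-t)u,t)=(1+\omega)D-u,\qquad D=\frac{\mathbb E[X\,\ell(\omega X)]}{\mathbb E\,\ell(\omega X)},\qquad\ell(w)=e^{u\cdot w-\|w\|^2/2}.$$
The Hessian of $\ell$ has norm at most $\sqrt e$, so $|\ell(w)-1-u\cdot w|\le\|w\|^2$. Since $X$ is centered and $\mathbb E\|X\|^3\le27d^{3/2}$,
$$|\mathbb E\,\ell(\omega X)-1|\le\omega^2d\le\tfrac12,\qquad\|\mathbb E[X\ell(\omega X)]-\omega\Sigma u\|\le27\omega^2d^{3/2}.$$
Hence $\|D-\omega\Sigma u\|\le56\omega^2d^{3/2}$.

Including the oracle error, $(\hat v+u)/(\omega(1+\omega))$ is within $\tau=58\omega d^{3/2}$ of $\Sigma u$. After rescaling, one query computes a vector $\hat\Sigma(w)$ within $\tau\|w\|$ of $\Sigma w$, for any $w$.

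**The sampler.** Since $p_*\ge0$ on $\mathbb R$, we can write $p_*(\lambda)=|\sum_{l=0}^Nr_l\lambda^l|^2$ with complex coefficients. Draw independent standard Gaussians $z,z'$ and compute
$$\xi_l=(\operatorname{Re}r_l)z+(\operatorname{Im}r_l)z',\qquad w_N=\xi_N,\qquad w_l=\hat\Sigma(w_{l+1})+\xi_l,\qquad Y=w_0.$$
This uses $N$ queries. With exact products, the output would be $Y^\circ\sim\mathcal N(0,p_*(\Sigma))$, whose spectral error is at most $\varepsilon_N(\kappa)$.

**Error propagation.** Bernstein's lemma states that a polynomial of degree $N$ bounded by 1 on $[-1,1]$ has modulus at most $|y+\sqrt{y^2-1}|^N\le(2|y|+1)^N$ at complex $y$, taking the branch of larger modulus. Since $p_*\le2$ on $[1/2,1]$, substituting $y=4\lambda-3$ and using Cauchy's estimate on $|\lambda|=1$ gives $|r_l|\le\sqrt2\cdot15^N$.

We have $N\tau\le1$, so every $\|w_l\|$ is at most $3\sum_i\|\xi_i\|$. Thus $\|Y-Y^\circ\|\le3N\tau\sum_i\|\xi_i\|$. By the assumption on $H$,
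$$\|Y-Y^\circ\|_{L^4}\le6N(N+1)15^N\tau\sqrt d\le\frac\delta{4\sqrt\kappa}.$$
Because $\Sigma\succeq I/\kappa$ and $p_*(\Sigma)\preceq2\Sigma$, the relative second moment in any direction changes by at most $\sqrt2\,\delta/2+\delta^2/16\le\delta$. Finally, $\|Y^\circ\|_{L^4}\le2\sqrt d$, so $\mathbb E\|Y\|^4\le81d^2$. ∎

## D Proof of Theorem 3

Let $\kappa=K^\beta$ and $k_0\to\infty$. Implied constants may depend on $N,\delta,A,\beta,K$.

### D.1 Step 1: Choice of Bins

Choose distinct bins $k_i\in[k_0,Kk_0]$ with $(k_i/k_0)^{-\beta}\to\lambda_i$. Each contains $n_i=\Theta(k_0)$ modes. Apply Theorem 2 to the solver with these $n_i$, with $H=\lceil\sqrt{k_0}\rceil$, and with the smallest allowed $b$. The resulting dimension is $d=O(k_0)$.

### D.2 Step 2: Removing the Oracle Error

Run the solver on the same noise with $v$ and with $\hat v$, obtaining $Y$ and $\hat Y$. Both fields are bounded by $B(x)$. All states of both runs therefore have norm $O(L)$, where $L=\sqrt d+\max_l\|z_l\|$.

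Differentiating the mixture formula gives
$$\nabla v=\mathbb E[\nabla v_c]+\operatorname{Cov}(v_c,\nabla\ln f_c),$$
where $c$ now indexes the components under their posterior weights. By (5), $\|\nabla v_c\|\le3\kappa$. Both $v_c$ and $\nabla\ln f_c$ have norm at most $B$, so $\|\nabla v\|\le2B^2$.

Induction over the $N$ queries now gives $\|Y-\hat Y\|=O(2^{-H}L^{2N+1})$. Consequently,
$$\|Y-\hat Y\|_{L^2}=O(2^{-H}d^{N+1}),\qquad\mathbb E\|\hat Y\|^4=O(d^2).$$
For large $k_0$, Lemma 3 applies to $\hat Y$. The ratios $R_i$ for $Y$ and $\hat Y$ differ by $o(1)$. So the exact run has $|R_i-1|\ge\varepsilon_N(\kappa)-4\delta$ for some $i$.

### D.3 Step 3: Embedding in an Image

Map an eigenbasis of $\Sigma$ isometrically to Fourier modes, sending the range of $\Pi_i$ onto the whole of bin $k_i$. Send the other $O(k_0)$ eigenvectors to unused modes with $(k/k_0)^{-\beta}\in[(1-\delta)/2,(1+\delta)/2]$. There are $\Theta(k_0^2)$ such modes.

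Fill the remaining modes with independent centered Gaussians of variance $(k/k_0)^{-\beta}$, using variance 1 for the constant mode. This gives property 1.

A linear solver with exact velocities commutes with orthogonal maps and acts separately on independent factors. Hence $R(k_i,N)=R_i$, which gives property 2. ∎
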